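\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ul}{\mathcal{U}}
\newcommand{\Fl}{\mathcal{F}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Closed-Loop Convergence and Optimal Offsets for Resource Agents with Bounded Accumulated-Error under Active Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a grid controller that sends setpoints to resources, of which it knows only that their accumulated implementation error has norm at most $c$. Bernstein, Bouman and Le Boudec proved that projected gradient descent drives the average implemented setpoint to the optimum, provided that the objective is a fixed quadratic, the state is measured exactly and the projection is never active. We determine what can be achieved for an arbitrary fixed closed convex set of admissible setpoints.

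We first analyze a controller that averages its gradient steps before projecting. It tolerates zero-mean estimation noise of bounded variance, and objectives that fluctuate around a fixed long-run optimum. If the objective is a known convex function plus a measured strongly convex quadratic with constant Hessian, the average of $k$ implemented setpoints converges to the constrained optimum. The rate is $\sqrt{\ln k}/k$, with an additional term of order $1/\sqrt k$ for random disturbances. If the measured part has condition number $\kappa$ and its curvature varies by a fraction $\eta$, the limiting root-mean-square offset is at most $\eta\sqrt{\kappa(c^2+s^2/4)}$, where $s^2$ bounds the variance of the estimation noise. Among bounds that do not depend on the number of resources, this offset is optimal, including its constant, and the rate $\sqrt{\ln k}/k$ is optimal for deterministic controllers when $\kappa>1$. Finally, for fixed smooth strongly convex objectives and exact measurements, we compute the exact worst-case offset of projected gradient descent itself. Under active constraints it grows without bound as the step size decreases, even for quadratics.
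\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} real-time control of an electrical grid by explicit power setpoints \cite{commelec}, a grid agent (GA) repeatedly sends requests to a number of resource agents (RAs). A resource that is discrete, or that depends on the weather, will usually implement something other than what was requested. The GA therefore works in closed loop: it estimates the operating point, evaluates the gradient of its objective there, and projects a gradient step onto the set of admissible setpoints.

Bernstein, Bouman and Le Boudec \cite{source} proposed to ask of each RA only that the running sum of its errors be bounded. Their main theorem \cite[Theorem~1]{source} states that the average of the first $k$ implemented setpoints is then within $O(1/k)$ of the optimum. It needs four conditions: the state estimate is exact, the projection is never active, the objective does not change, and the objective is quadratic. The second condition is particularly restrictive, as it excludes an optimum at which a limit of a resource or of the grid is binding.

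We answer two questions that this theorem leaves open:
\begin{enumerate}
\item[(i)] How close to the optimum can a GA steer the average setpoint when these conditions fail?
\item[(ii)] How close does projected gradient descent come?
\end{enumerate}
Throughout, the admissible set is closed, convex and fixed, and the measured part of the objective is $\mu$-strongly convex with an $L$-Lipschitz gradient. We put $\kappa:=L/\mu$ and write $c$ for the bound on the accumulated error.

Our main contribution is a convergence theorem for a modified control law (Theorem~\ref{thm:main}). It allows active constraints, zero-mean estimation noise of variance at most $s^2$, fluctuations of the objective around a fixed long-run optimum, and an arbitrary known convex term in the objective. When the measured part is quadratic with constant Hessian, the average converges to the constrained optimum, at the rate $\sqrt{\ln k}/k$ in the absence of random disturbances. When its curvature varies by a fraction $\eta$, the limiting root-mean-square offset is at most
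\[
R=\eta\sqrt{\kappa\,(c^2+s^2/4)}.
\]
The law does not need to know $\eta$, $c$ or $s$. We prove that no law guarantees an offset below $R$ for every number of resources (Theorem~\ref{thm:offset}). In the same uniform sense, no deterministic law removes the factor $\sqrt{\ln k}$ when $\kappa>1$ (Theorem~\ref{thm:rate}).

Our second contribution shows that the law had to be modified. For a fixed objective, exact measurements and a step size $\gamma\le1/L$, we find the exact worst-case offset of projected gradient descent (Theorem~\ref{thm:pgd}). For small $\gamma$ it is of order $c/\sqrt{\gamma\mu}$, and this order is reached already by the objective $\frac\mu2\|x\|^2$ on a triangle.

Much of the work that followed \cite{source} concerns the resource side, namely conditions under which error diffusion keeps the accumulated error bounded \cite{rtmin,pursuit}. In \cite{ensemble}, error diffusion is used to track an aggregate setpoint on average. Bernstein \cite{bilevel} analyzes the projected gradient loop with changing constraints and objectives and with bounded estimation errors. There the resources project or randomize the request, and the conclusion is a bound on the average dynamic regret that does not vanish at a fixed step size. That result covers drifting optima, which ours does not, but it does not cover general agents with bounded accumulated-error.

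Two lines of work in optimization are closer in method. Devolder, Glineur and Nesterov \cite{dgn} treat a gradient computed at a shifted point as an inexact oracle. For shifts of size $c$ this leads to an offset of order $\sqrt\kappa\,c$, whether or not the objective is quadratic. Gao, Rodomanov, Rack and Stich \cite{gao} observe that proximal steps break the usual analysis of error feedback, whereas dual averaging depends on the gradient errors only through their sum. For a quadratic objective this sum is bounded in our setting. Their Theorem~3.3, with unit weights and a tuned constant parameter, then gives an objective gap of order $k^{-2/3}$ along auxiliary iterates. It does not exploit strong convexity, and for other objectives the sum of the gradient errors may grow linearly.

Our control law rests on the same observation. A projection discards the part of an error that points out of the admissible set, so that the later compensation by the RA has nothing left to cancel. If the steps are averaged first, the cancellation takes place before the projection. The resulting law is a form of regularized dual averaging \cite{nesterovDA,xiao}, with quadratic terms centered at the measured states as in the approximate-leader method of \cite{hak}. We do not claim this device as new; what is new is the sharp analysis and the lower bounds.

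Section~\ref{sec:prelim} describes the model. Section~\ref{sec:main} contains the control law and the main theorem, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:pgd} treats projected gradient descent, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, and $\|x\|_M^2:=\ip{Mx}{x}$ for a symmetric matrix $M\succ0$. The $j$-th coordinate vector is $\mathbf 1_j$. The coordinates of $u\in\R^2$ are $u^P$ and $u^Q$. We will use the following equivalent form of \cite[Theorem~2.1.12]{nesterov}.

\begin{fact}\label{fact:sector}
If $F$ is $m_1$-strongly convex and has an $m_2$-Lipschitz gradient, then $x\mapsto\nabla F(x)-\frac{m_1+m_2}{2}x$ is Lipschitz with constant $\frac{m_2-m_1}{2}$.
\end{fact}

\subsection{The Closed-Loop System}
There are $n$ resources, each with a real and a reactive power setpoint. The admissible set $\Ul\subseteq\R^{2n}$ is non-empty, closed and convex, and the first request $x_1\in\Ul$ is given. At step $k$ the GA requests $x_k\in\Ul$ and the resources implement $y_k\in\R^{2n}$. Our only assumption on the RAs is that
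\begin{equation}\label{eq:acc}
e_k:=\sum_{i=1}^k(y_i-x_i)\quad\text{satisfies}\quad\|e_k\|\le c\quad\text{for all }k,
\end{equation}
where $e_0=0$. If agent $i$ has $c_i$-bounded accumulated-error in the sense of \cite{source}, then \eqref{eq:acc} holds with $c^2=\sum_ic_i^2$. The quantity to be controlled is $\bar y_k:=\frac1k\sum_{i=1}^ky_i$.

The objective at step $k$ is $\varphi+J_k$. The \emph{known part} $\varphi:\R^{2n}\to\R$ is any convex function, for instance a sum of advertised costs. The \emph{measured part} $J_k$ is accessible only at the estimated operating point: the GA obtains
\[
\hat y_k=y_k+w_k\qquad\text{and}\qquad\nabla J_k(\hat y_k),
\]
where $w_k$ is the estimation error. For $\varphi=0$, this is exactly the information used by the control law of \cite{source}.

\begin{definition}\label{def:class}
Let $0<\mu\le L$, $\kappa:=L/\mu$ and $0\le\eta\le1-1/\kappa$. A sequence $(J_k)$ of differentiable functions is \emph{of class $(\mu,L,\eta)$} if there is a fixed symmetric matrix $\Gamma$, with $\mu I\preceq(1-\eta)\Gamma$ and $\Gamma\preceq LI$, such that
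\[
J_k-\tfrac{1-\eta}{2}\|\cdot\|_\Gamma^2\qquad\text{and}\qquad\tfrac12\|\cdot\|_\Gamma^2-J_k
\]
are convex for every $k$.
\end{definition}

For twice differentiable functions this means $(1-\eta)\Gamma\preceq\nabla^2J_k\preceq\Gamma$. The value $\eta=0$ gives the quadratics with a common Hessian. The value $\eta=1-1/\kappa$, with $\Gamma=LI$, gives \emph{all} sequences of $\mu$-strongly convex functions with $L$-Lipschitz gradients.

\section{Convergence Analysis under Active Constraints}\label{sec:main}

\subsection{Control Algorithm: Averaging before Projecting}
Let $\alpha:=2/\mu$, $N_k:=k+4\kappa$ and $v_0:=x_1$. For $k\ge1$ the GA computes
\begin{equation}\label{eq:law}
\begin{aligned}
v_k&=v_{k-1}+\frac1{N_k}\big(\hat y_k-\alpha\nabla J_k(\hat y_k)-v_{k-1}\big),\\
x_{k+1}&=\arg\min_{x\in\Ul}\Big\{\tfrac12\|x-v_k\|^2+\frac{\alpha k}{N_k}\varphi(x)\Big\}.
\end{aligned}
\end{equation}
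If $\varphi=0$, the second line is $x_{k+1}=\proj_\Ul(v_k)$. A step then costs one gradient and one projection, as in \cite{source}.

\subsection{The Scenario}
Let $(\Fl_k)$ be a filtration such that $x_k$, $y_k$ and all quantities with index less than $k$ are $\Fl_k$-measurable. In particular, the errors of the RAs may depend on the past in any way that respects \eqref{eq:acc}.

\begin{hypothesis}\label{hyp}
There are constants $s,b,\tau\ge0$ and a non-random point $x^*\in\Ul$ such that:
\begin{enumerate}
\item[(i)] $\E[w_k\mid\Fl_k]=0$ and $\E\|w_k\|^2\le s^2$.
\item[(ii)] The sequence $(J_k)$ is of class $(\mu,L,\eta)$.
\item[(iii)] $\nabla J_k(x^*)=\nu_k+(b_k-b_{k-1})+\xi_k$, where $b_0=0$, $\|b_k\|\le b$, $\E[\xi_k\mid\Fl_k]=0$, $\E\|\xi_k\|^2\le\tau^2$, and
\begin{equation}\label{eq:opt}
\ip{\nu_k}{x-x^*}+\varphi(x)-\varphi(x^*)\ge0\quad\text{for all }x\in\Ul.
\end{equation}
\end{enumerate}
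\end{hypothesis}

Condition (iii) says that $x^*$ is optimal in the long run. If $J_k\equiv J$, it holds with $b=\tau=0$ for the minimizer $x^*$ of $\varphi+J$ over $\Ul$. If $(J_k)$ is periodic with mean $J$ over a period, it holds for the same $x^*$ with $\tau=0$. The term $\xi_k$ accounts for random fluctuations. Nothing is assumed about the position of $x^*$ in $\Ul$ or about the boundary of $\Ul$.

\subsection{Convergence Result}

\begin{thm}\label{thm:main}
Let the GA use \eqref{eq:law}, let the RAs satisfy \eqref{eq:acc}, and assume Hypothesis~\ref{hyp}. Put
\[
D_0:=\|x_1-x^*\|,\quad D_1:=\kappa c+\frac b\mu,\quad D_2:=\kappa s+\frac\tau\mu,\quad R:=\eta\sqrt{\kappa\,(c^2+s^2/4)}.
\]
Then the following hold for every $k\ge1$.
\begin{enumerate}
\item[(i)] With $C_k:=4\kappa D_0^2+(16D_1^2+4D_2^2)(1+\ln k)$,
\[
\frac1k\sum_{i=1}^k\E\|x_i-x^*\|^2\le R^2+\frac{C_k}k,\qquad
\big(\E\|\bar y_k-x^*\|^2\big)^{1/2}\le\sqrt{R^2+\frac{C_k}k}+\frac ck.
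\]
\item[(ii)] If $\eta=0$, then
\[
\big(\E\|\bar y_k-x^*\|^2\big)^{1/2}\le\frac{8\kappa D_0+c+2D_1\sqrt{\ln k}}{k}+\frac{2D_2}{\sqrt k},
\]
and $\bar y_k\to x^*$ almost surely.
\item[(iii)] Suppose that $\varphi=0$, $s=0$, $J_k\equiv J$ is quadratic with $\nabla J(x^*)=0$, and the projection is never active, that is, $v_i\in\Ul$ for all $i$. Then
\[
\|\bar y_k-x^*\|\le\frac{8\kappa D_0+(2\kappa+1)c}{k}.
\]
\end{enumerate}
\end{thm}

Part (iii) shows that the rate $1/k$ of \cite{source} is kept under the conditions that correspond to theirs. The proof uses two lemmas, of which the first is a standard three-point inequality. Let
\[
\sigma:=1-\frac\eta2,\qquad\beta:=\frac{1-\eta}{\sigma}=\sigma-\frac{\eta^2}{4\sigma},\qquad a:=\frac2\sigma\in[2,4).
\]

\begin{lemma}\label{lem:three}
If $(J_k)$ is of class $(\mu,L,\eta)$, then for all $x,y\in\R^{2n}$,
\[
\ip{\nabla J_k(y)-\nabla J_k(x^*)}{x-x^*}\ge\frac\beta2\|y-x^*\|_\Gamma^2-\frac\sigma2\|y-x\|_\Gamma^2.
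\]
\end{lemma}
\begin{proof}
After the change of variables $x\mapsto\Gamma^{1/2}x$ we may take $\Gamma=I$. Let $z:=y-x^*$ and $p:=x-x^*$. By Fact~\ref{fact:sector}, the left-hand side is at least
\[
\sigma\ip zp-\frac\eta2\|z\|\|p\|\ge\sigma\ip zp-\frac\sigma2\|p\|^2-\frac{\eta^2}{8\sigma}\|z\|^2=\frac\beta2\|z\|^2-\frac\sigma2\|z-p\|^2.\qedhere
\]
\end{proof}

Define $H:=\alpha\beta\Gamma-I$ and $H':=\alpha\sigma\Gamma-I$. Definition~\ref{def:class} gives
\begin{equation}\label{eq:H}
I\preceq(a-1)I\preceq H\preceq H'\preceq(2\kappa-1)I,\qquad H'-H\preceq\frac{a\eta^2\kappa}{4}I.
\end{equation}
We further write
\[
p_k:=x_k-x^*,\quad u_k:=\hat y_k-x_k=e_k-e_{k-1}+w_k,\quad f_k:=He_k+\alpha b_k,\quad\zeta_k:=Hw_k+\alpha\xi_k.
\]
Thus $f_0=0$, $\|f_k\|\le2D_1$, $\E[\zeta_k\mid\Fl_k]=0$ and $\E\|\zeta_k\|^2\le4D_2^2$.

By \eqref{eq:law}, for every $k\ge0$ the vector $p_{k+1}$ maximizes
\[
\Psi_k(p):=N_k\ip{v_k-x^*}{p}-\frac{N_k}2\|p\|^2-\alpha k\big(\varphi(x^*+p)-\varphi(x^*)\big)
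\]
over $\Ul-x^*$. As $\Psi_k$ is $N_k$-strongly concave and $\Psi_k(0)=0$, we have
\begin{equation}\label{eq:concave}
\Psi_k(p)\le\Psi_k(p_{k+1})-\frac{N_k}2\|p-p_{k+1}\|^2\ \ (p\in\Ul-x^*),\qquad\Psi_k(p_{k+1})\ge\frac{N_k}2\|p_{k+1}\|^2.
\end{equation}
Let $G_k:=\nabla J_k(\hat y_k)-\nabla J_k(x^*)$. From $N_kv_k=N_{k-1}v_{k-1}+\hat y_k-\alpha\nabla J_k(\hat y_k)$ and \eqref{eq:opt} we obtain, for $p\in\Ul-x^*$,
\begin{equation}\label{eq:incr}
\Psi_k(p)-\Psi_{k-1}(p)\le\ip{p_k+u_k-\alpha G_k-\alpha(b_k-b_{k-1}+\xi_k)}{p}-\tfrac12\|p\|^2.
\end{equation}

\begin{lemma}\label{lem:pot}
Let $W_k:=\Psi_k(p_{k+1})+\ip{f_k}{p_{k+1}}$. Then $W_0=2\kappa D_0^2$,
\begin{equation}\label{eq:Wlow}
2W_k\ge(k+3)\|p_{k+1}\|^2-4D_1^2\qquad(k\ge0),
\end{equation}
and, for $k\ge1$,
\begin{equation}\label{eq:Wstep}
W_k-W_{k-1}\le-\frac{a-1}2\|p_k\|^2+\frac{a\eta^2\kappa}{8}\|u_k\|^2-\ip{\zeta_k}{p_k}+\frac{\|\pi_k\|^2}{2(k+2\kappa)},
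\end{equation}
where $\pi_k$ is a random vector with $\E\|\pi_k\|^2\le16D_1^2+4D_2^2$.
\end{lemma}
\begin{proof}
The value of $W_0$ follows from $v_0=x_1$. Inequality \eqref{eq:Wlow} follows from \eqref{eq:concave}, from $N_k\ge k+4$ and from $2\ip{f_k}{p_{k+1}}\ge-\|f_k\|^2-\|p_{k+1}\|^2$.

Let $\Delta:=p_{k+1}-p_k$. Lemma~\ref{lem:three} with $y=\hat y_k$ and $x=x_{k+1}$, followed by \eqref{eq:H}, gives
\begin{align*}
\alpha\ip{G_k}{p_{k+1}}&\ge\frac{\alpha\beta}2\|p_k+u_k\|_\Gamma^2-\frac{\alpha\sigma}2\|u_k-\Delta\|_\Gamma^2\\
&\ge\frac a2\|p_k\|^2-\frac{a\eta^2\kappa}8\|u_k\|^2-\kappa\|\Delta\|^2+\ip{u_k}{p_{k+1}}+\ip{Hu_k}{p_k}+\ip{H'u_k}{\Delta}.
\end{align*}
We insert this into \eqref{eq:incr} at $p=p_{k+1}$, and bound $\Psi_{k-1}(p_{k+1})$ by \eqref{eq:concave}. Since $\ip{p_k}{p_{k+1}}-\frac12\|p_{k+1}\|^2=\frac12\|p_k\|^2-\frac12\|\Delta\|^2$, the result is
\begin{align*}
\Psi_k(p_{k+1})-\Psi_{k-1}(p_k)\le{}&-\frac{a-1}2\|p_k\|^2+\frac{a\eta^2\kappa}8\|u_k\|^2-\frac{k+2\kappa}2\|\Delta\|^2\\
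&-\ip{f_k-f_{k-1}+\zeta_k}{p_k}-\ip{H'u_k+\alpha(b_k-b_{k-1}+\xi_k)}{\Delta}.
\end{align*}
Now add $\ip{f_k}{p_{k+1}}-\ip{f_{k-1}}{p_k}=\ip{f_k-f_{k-1}}{p_k}+\ip{f_k}{\Delta}$. The terms that involve $\Delta$ become $\ip{\pi_k}\Delta-\frac{k+2\kappa}2\|\Delta\|^2$, where
\[
\pi_k:=\big[(H-H')e_k+H'e_{k-1}+\alpha b_{k-1}\big]-\big[H'w_k+\alpha\xi_k\big].
\]
Maximizing over $\Delta$ yields \eqref{eq:Wstep}. The first bracket is $\Fl_k$-measurable and has norm at most $4D_1$. The second has conditional mean zero and mean square at most $4D_2^2$. This proves the bound on $\E\|\pi_k\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By induction, \eqref{eq:Wlow} and \eqref{eq:Wstep} show that $W_k$ is integrable and $p_{k+1}$ is square integrable. Hence $\E\ip{\zeta_k}{p_k}=0$. Also, $\E\|u_k\|^2\le4c^2+s^2$. Let $P_k:=\sum_{i=1}^k\E\|p_i\|^2$. We sum \eqref{eq:Wstep}, take expectations and use \eqref{eq:Wlow}. As $\sum_{i=1}^k(i+2\kappa)^{-1}\le\ln(k+1)$, we get
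\[
(k+3)(P_{k+1}-P_k)+(a-1)P_k\le akR^2+C_{k+1}\qquad(k\ge0).
\]
In terms of $E_k:=P_k-kR^2$, this implies
\[
E_{k+1}\le\Big(1-\frac{a-1}{k+3}\Big)E_k+\frac{a-1}{k+3}\cdot\frac{C_{k+1}}{a-1}.
\]
Since $1\le a-1<3$, the right-hand side is a convex combination of $E_k$ and a number that is at most $C_{k+1}$. Moreover, $E_0=0$ and $(C_k)$ is non-negative and non-decreasing. Hence $E_k\le C_k$ for all $k\ge1$, which is the first bound. The second follows from $\bar y_k-x^*=\frac1k\sum_{i=1}^kp_i+e_k/k$ and the convexity of $\|\cdot\|^2$.

(ii) For $\eta=0$ we have $G_k=\Gamma(p_k+u_k)$, so that $p_k+u_k-\alpha G_k=-H(p_k+u_k)$. Let
\[
X_k:=\sum_{i=1}^kp_i-4\kappa H^{-1}p_1,\qquad Z_k:=\sum_{i=1}^k\zeta_i.
\]
Summing \eqref{eq:incr} gives $\Psi_k(p)\le-\ip{HX_k+f_k+Z_k}{p}-\frac{N_k}2\|p\|^2$ on $\Ul-x^*$. Together with \eqref{eq:concave}, this shows that
\[
N_k\|p_{k+1}\|^2\le-\ip{HX_k+f_k+Z_k}{p_{k+1}}\qquad(k\ge0).
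\]
Since $X_{k+1}=X_k+p_{k+1}$ and $H\preceq2\kappa I$, it follows that
\[
\|X_{k+1}\|_H^2-\|X_k\|_H^2\le-2(k+3\kappa)\|p_{k+1}\|^2-2\ip{f_k+Z_k}{p_{k+1}}\le\frac{\|f_k\|^2+\|Z_k\|^2}{k+3\kappa}.
\]
The last expression vanishes for $k=0$. Using $H\succeq I$, we conclude that
\begin{equation}\label{eq:X}
\|X_k\|^2\le16\kappa^2D_0^2+4D_1^2\ln k+\sum_{i=1}^{k-1}\frac{\|Z_i\|^2}{i+3}.
\end{equation}
We have $\E\|Z_i\|^2\le4D_2^2\,i$, $\|X_0\|\le4\kappa D_0$ and
\begin{equation}\label{eq:ybar}
k(\bar y_k-x^*)=X_k-X_0+e_k.
\end{equation}
These give the stated bound. By the strong law of large numbers for martingales whose increments have bounded variance, $Z_i/i\to0$ almost surely. The right-hand side of \eqref{eq:X} is then $o(k^2)$, so $\bar y_k\to x^*$.

(iii) We may take $\eta=0$ and $\Gamma=\nabla^2J$. Now $p_{k+1}=v_k-x^*=-H(X_k+e_k)/N_k$. By \eqref{eq:H},
\[
\|X_{k+1}\|\le\Big(1-\frac1{N_k}\Big)\|X_k\|+\frac{2\kappa c}{N_k}.
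\]
Thus $\|X_k\|\le\max\{4\kappa D_0,2\kappa c\}$, and \eqref{eq:ybar} finishes the proof.
\end{proof}

\section{Lower Bounds for Arbitrary Control Laws}\label{sec:lower}
In this section $\varphi=0$ and $J_k\equiv J$. A \emph{control law} is any rule that selects $x_{k+1}\in\Ul$ from the observations $(\hat y_i,J(\hat y_i),\nabla J(\hat y_i))_{i\le k}$. It may use $\Ul$, $x_1$ and all the constants of the problem, and it may have unlimited memory. As in Theorem~\ref{thm:main}, the worst case is taken over all RAs that satisfy \eqref{eq:acc}.

\subsection{Optimality of the Offset}

\begin{thm}\label{thm:offset}
Let $n\ge2$, $0<\eta\le1-1/\kappa$ and $c,s\ge0$. There are $\Ul$ and $x_1$ with the following property. For every control law, possibly randomized, there are a function $J$ of class $(\mu,L,\eta)$, RAs satisfying \eqref{eq:acc}, and estimation errors satisfying Hypothesis~\ref{hyp}(i), such that
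\[
\limsup_{k\to\infty}\E\|\bar y_k-x^*\|^2\ge\Big(1-\frac1{2n-2}\Big)R^2.
\]
\end{thm}

In particular, with exact measurements and over all $\mu$-strongly convex objectives with $L$-Lipschitz gradients, the smallest offset that can be guaranteed for every $n$ is exactly $c(\kappa-1)/\sqrt\kappa$.

The proof uses the Moreau envelope $M(X):=\min_Y\{h(Y)+\frac12\|X-Y\|^2\}$ of a proper closed convex function $h$. We recall from \cite{moreau} that the minimizer $Y=\prox_h(X)$ is characterized by $X-Y\in\partial h(Y)$, that $\nabla M(X)=X-\prox_h(X)$, and that both $M$ and $\frac12\|\cdot\|^2-M$ are convex.

\begin{proof}
We may assume $R>0$. We construct $m:=2n-2$ objectives that have distant minimizers but produce the same observations. Write $x=(t,z)\in\R^m\times\R^2$, where $z$ belongs to the last resource, and let $\Ul:=\{z=0\}$. Let $\Gamma:=\operatorname{diag}\big(\frac{\mu}{1-\eta}I_m,\,LI_2\big)$, and use the scaled coordinates $X=(T,Z):=\Gamma^{1/2}x$. Put
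\[
\omega:=\sqrt{L(c^2+s^2/4)},\qquad\lambda:=\omega\sqrt{1-\eta}.
\]
Let $h_0(T,Z):=\omega\|Z\|$ if $T\ge0$ componentwise, and $h_0:=+\infty$ otherwise. For $j=1,\dots,m$, define
\[
h_j(T,Z):=\max\{h_0(T,Z),\ \omega^2-\lambda T_j\},\qquad J^{(j)}(x):=\frac{1-\eta}2\|X\|^2+\eta M_j(X),
\]
where $M_j$ is the Moreau envelope of $h_j$. Each $J^{(j)}$ is of class $(\mu,L,\eta)$ with the matrix $\Gamma$.

We first locate the minimizers. At $Y:=(\omega^2\lambda^{-1}\mathbf 1_j,0)$, both terms in the definition of $h_j$ vanish. Hence $\partial h_j(Y)$ contains $(-\lambda\mathbf 1_j,0)=\eta Y-Y$, and so $\prox_{h_j}(\eta Y)=Y$. The gradient of $J^{(j)}$ with respect to $X$ at $\eta Y$ is therefore $(1-\eta)\eta Y+\eta(\eta Y-Y)=0$. In the original coordinates, this point is $x^{(j)}=(R\,\mathbf 1_j,0)\in\Ul$.

Next we specify the environment. Let $x_1\in\Ul$ have $T_i=\omega^2/\lambda$ for all $i$. The first $n-1$ resources implement their requests exactly. The last one adds the errors $c,-2c,2c,-2c,\dots$ to its real power, so that \eqref{eq:acc} holds. The estimation error is $\pm s$ on the reactive power of the last resource, with independent fair signs, and is zero elsewhere.

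Since $h_j\ge h_0$, the functions $M_j$ and $M_0$ have the same value and gradient at every $X$ for which $h_j$ and $h_0$ agree at $\prox_{h_0}(X)$. This is the case at each $X=\Gamma^{1/2}\hat y_k$. For $k=1$, the map $\prox_{h_0}$ leaves $T$ unchanged, and $\omega^2-\lambda T_j=0\le h_0$. For $k\ge2$, we have $\|Z\|=2\omega$, so $\prox_{h_0}(X)=(T_+,Z/2)$, where $T_+$ is the positive part of $T$. At that point $h_0=\omega^2\ge\omega^2-\lambda(T_+)_j$.

Consequently, for every realization of the signs and of the randomness of the law, the trajectory is the same for all $j$. The mean squared distance from a point to $x^{(1)},\dots,x^{(m)}$ is smallest at their centroid, so
\[
\frac1m\sum_{j=1}^m\E\|\bar y_k-x^{(j)}\|^2\ge\Big(1-\frac1m\Big)R^2\quad\text{for all }k.
\]
For some $j$, the $j$-th expectation is thus at least $(1-1/m)R^2$ for infinitely many $k$.
\end{proof}

\subsection{Optimality of the Rate}
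Constraints cost a factor $\sqrt{\ln k}$ in Theorem~\ref{thm:main}. The reason is that a shortfall incurred before the optimum has been identified cannot be made up later if the optimum lies on the boundary of $\Ul$. We make this happen once at each dyadic time scale, by a resisting-oracle argument in the style of \cite{ny}. The number of resources grows with the horizon, and $c$ is the bound \eqref{eq:acc} on their joint error.

\begin{thm}\label{thm:rate}
Let $\kappa>1$, $c>0$, $s=0$ and $k\ge1$. There are $n\le3k$, a compact convex set $\Ul$ and a point $x_1\in\Ul$ with the following property. For every deterministic control law, there are a quadratic $J$ of class $(\mu,L,0)$ and RAs satisfying \eqref{eq:acc} such that $\|x_1-x^*\|\le c$ and
\[
\|\bar y_k-x^*\|\ge\frac{\kappa-1}{2(\kappa+1)}\cdot\frac{c\sqrt{\log_2k}}{k}.
\]
\end{thm}
\begin{proof}
Let $N:=\lfloor\log_2k\rfloor+1$ and $\varrho:=(\kappa-1)/(\kappa+1)$. For $j=1,\dots,N$, let $K_j:=2^{j-1}\le k$ and $\epsilon_j:=c/(2K_j)$. A setpoint consists of $N$ blocks $(t_j,z_j)\in\R^{2K_j+1}\times\R$, so that $n=\sum_j(K_j+1)\le3k$. Take $x_1:=0$ and
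\[
\Ul:=\{x:\ \|t_j\|\le\varrho\epsilon_j\text{ and }z_j=0\text{ for all }j\}.
\]
For unit vectors $\theta_j$ to be chosen below, let
\[
J(x):=\frac{L+\mu}2\sum_{j=1}^N\Big(\tfrac12\|t_j\|^2+\tfrac12z_j^2+\varrho\,(z_j-\epsilon_j)\ip{\theta_j}{t_j}\Big).
\]
The eigenvalues of the Hessian are $\mu$, $(L+\mu)/2$ and $L$. The minimizer $x^*$ over $\Ul$ has $t_j=\varrho\epsilon_j\theta_j$, whence $\|x^*\|^2\le c^2/3$.

The RAs implement each $t_j$ exactly. They implement $z_j=\epsilon_j$ during the first $K_j$ steps, $z_j=-\epsilon_j$ during the next $K_j$ steps, and $z_j=0$ afterwards. At step $i$, the accumulated error in $z_j$ equals $ci/(2K_j)$ if $K_j\ge i$, and is zero if $K_j\le i/2$. At most one index $j$ remains, and its accumulated error is at most $c/2$. Thus $\|e_i\|^2\le\frac{c^2}4(\frac43+1)\le c^2$.

To choose $\theta_j$, we run the law. During the first $K_j$ steps, we omit the term $\varrho(z_j-\epsilon_j)\ip{\theta_j}{t_j}$ from the reported values and gradients. After step $K_j$, we pick $\theta_j$ orthogonal to the $t_j$-components of $x_1,\dots,x_{K_j}$, and we include the term from then on. At the first $K_j$ implemented points, both factors of the omitted term vanish, and so do its value and its gradient. All reports are therefore correct for the final function $J$.

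The component of $x^*-y_i$ along $\theta_j$ equals $\varrho\epsilon_j$ for $i\le K_j$. It is non-negative for all later $i$, because $x_i\in\Ul$. Hence the component of $k(x^*-\bar y_k)$ along $\theta_j$ is at least $K_j\varrho\epsilon_j=\varrho c/2$. These $N$ directions are orthogonal, which gives $k\|\bar y_k-x^*\|\ge\varrho c\sqrt N/2$.
\end{proof}

\section{Projected Gradient Descent: The Exact Offset}\label{sec:pgd}
We now return to the control law of \cite{source}, with exact measurements and a fixed objective:
\begin{equation}\label{eq:pgd}
x_{k+1}=F(y_k),\qquad F(y):=\proj_\Ul\big(y-\gamma\nabla J(y)\big).
\end{equation}
Here $J$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, $\mu<L$, and $0<\gamma\le1/L$. The \emph{offset} of a trajectory is $\limsup_k\|\bar y_k-x^*\|$, where $x^*$ minimizes $J$ over $\Ul$. Let
\[
r:=1-\gamma\mu,\qquad q:=1-\gamma L,\qquad\chi:=\frac{r+q}2,\qquad\delta:=\frac{r-q}2.
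\]

\subsection{Main Result}

\begin{thm}\label{thm:pgd}
Consider \eqref{eq:pgd} with RAs that satisfy \eqref{eq:acc}, where $c>0$.
\begin{enumerate}
\item[(i)] The largest offset, over all $n$, $\Ul$, $J$ and RAs, is $Bc$, where $B>0$ is given by
\[
1+B^2=\min_{\delta\le t\le1-\chi}\frac{\big(t(2-t)+\delta^2\big)^2}{\big(t(2-t)-\delta^2\big)^2-4\chi^2t^2}.
\]
\item[(ii)] Under the restriction $\Ul=\R^{2n}$, the largest offset is $c\,(r-q)/\sqrt{(1-r^2)(1-q^2)}$.
\item[(iii)] Under the restriction $J(x)=\frac\mu2\|x\|^2$, the largest offset is $c\,r/\sqrt{1-r^2}$.
\end{enumerate}
Each of these values is attained with $n=1$.
\end{thm}

By (ii) and (iii), convergence in \cite[Theorem~1]{source} is lost if one drops either the quadratic form of the objective or the inactivity of the projection. Part (iii) and the choice $t=\delta$ in (i) give
\[
\frac1{\gamma\mu(2-\gamma\mu)}\le1+B^2\le\frac1{\gamma\mu(2-\gamma L)}.
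\]

We describe $F$ by a quadratic inequality, as in the analysis of algorithms by quadratic constraints \cite{lrp}. We also use the shifted sequence $y_k-e_k$, which is familiar from error feedback \cite{stich}. Consider a form
\[
Q(y,x)=A_1\|y\|^2+2A_2\ip xy-A_3\|x\|^2,
\]
and put $A_0:=A_1+A_3$ and $A_\pm:=A_3-A_1\pm2A_2$. We call $Q$ \emph{regular} if $A_0$, $A_+$, $A_-$ and $A_0^2-A_+A_-=4(A_1A_3+A_2^2)$ are all positive. In that case we define $B_Q:=\sqrt{A_0^2/(A_+A_-)-1}$.

\begin{lemma}\label{lem:form}
Let $Q$ be regular. If $(x_k)$ and $(y_k)$ are bounded, satisfy \eqref{eq:acc}, and satisfy $Q(y_k,x_{k+1})\ge0$ for all $k$, then $\limsup_k\|\bar y_k\|\le B_Qc$.
\end{lemma}
\begin{proof}
Let $m_i:=(y_i+x_{i+1})/2$ and $d_i:=(y_i-x_{i+1})/2$. Then
\begin{equation}\label{eq:md}
Q(y_i,x_{i+1})=-A_-\|m_i\|^2+2A_0\ip{m_i}{d_i}-A_+\|d_i\|^2.
\end{equation}
The bounded sequence $z_i:=y_i-e_i$ satisfies $z_{i+1}=x_{i+1}-e_i$. Therefore
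\[
2d_i=z_i-z_{i+1},\qquad4\ip{m_i-e_i}{d_i}=\|z_i\|^2-\|z_{i+1}\|^2.
\]
Let $\operatorname{av}$ denote the average over $i=1,\dots,k$, and let $\bar m:=\operatorname{av}m_i$. By telescoping, $\operatorname{av}d_i=O(1/k)$, and $\operatorname{av}\ip{m_i}{d_i}$ differs by $O(1/k)$ from both $\operatorname{av}\ip{e_i}{d_i}$ and $\operatorname{av}\ip{m_i-\bar m}{d_i}$. Put $\lambda:=A_+A_-/A_0\in(0,A_0)$, and note that $A_+-\lambda^2/A_->0$. Averaging \eqref{eq:md} and completing two squares, we get
\begin{align*}
A_-\|\bar m\|^2&\le\operatorname{av}\big[-A_-\|m_i-\bar m\|^2+2\lambda\ip{m_i-\bar m}{d_i}+2(A_0-\lambda)\ip{e_i}{d_i}-A_+\|d_i\|^2\big]+O(1/k)\\
&\le\operatorname{av}\big[2(A_0-\lambda)c\|d_i\|-(A_+-\lambda^2/A_-)\|d_i\|^2\big]+O(1/k)\\
&\le\frac{(A_0-\lambda)^2c^2}{A_+-\lambda^2/A_-}+O(1/k)=A_-B_Q^2c^2+O(1/k).
\end{align*}
The claim follows since $\bar y_k=\bar m+\operatorname{av}d_i$.
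\end{proof}

The extremal trajectories have period two. For a regular form $Q$, let
\begin{equation}\label{eq:orbit}
h:=B_Qc,\qquad d:=cA_0/A_+,\qquad y^\pm:=\big(h,\pm(c+d)\big),\qquad x^\pm:=\big(h,\pm(c-d)\big).
\end{equation}

\begin{lemma}\label{lem:orbit}
We have $Q(y^+,x^+)=0$. If $n=1$, $x^*=0$ and $F(y^\pm)=x^\pm$, then some RA that satisfies \eqref{eq:acc} produces the offset $B_Qc$.
\end{lemma}
\begin{proof}
The identity \eqref{eq:md} gives $Q(y^+,x^+)=-A_-(h^2+c^2)+2A_0cd-A_+d^2=0$. Let the RA have $e_k=(0,(-1)^{k-1}c)$ for $k\ge1$. Then $y_{k+1}=F(y_k)+(0,2(-1)^kc)$, and $y^+,y^-,y^+,\dots$ solves this recursion. By Fact~\ref{fact:sector}, $F$ is Lipschitz with constant $r<1$. Every solution therefore approaches the periodic one, and $\bar y_k\to(h,0)$.
\end{proof}

\begin{fact}\label{fact:tri}
For $u\in\R^2$, let $\mathcal T(u)$ be the convex hull of $0$, $u$ and $u':=(u^P,-u^Q)$. If $u^P>0$, $v^P\le u^P$ and $\ip{v-u}{u}=0$, then $\proj_{\mathcal T(u)}(v)=u$.
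\end{fact}
Indeed, $\ip{v-u}{0-u}=0$ and $\ip{v-u}{u'-u}=\ip{v-u}{u'+u}=2u^P(v^P-u^P)\le0$.

\begin{proof}[Proof of Theorem~\ref{thm:pgd}]
We begin with the upper bounds. Translate the coordinates so that $x^*=0$; then $F(0)=0$. Trajectories are bounded, since $\|y_{k+1}\|\le r\|y_k\|+2c$. For $x=F(y)$ and $v:=y-\gamma(\nabla J(y)-\nabla J(0))$, Fact~\ref{fact:sector} and the firm non-expansiveness of the projection give, respectively,
\[
Q_1:=\delta^2\|y\|^2-\|v-\chi y\|^2\ge0,\qquad Q_2:=\ip{x}{v-x}\ge0.
\]
In case (ii) we have $v=x$, and $Q_1$ is the regular form with $(A_1,A_2,A_3)=(-qr,\chi,1)$. In case (iii) we have $v=ry$, and $Q_2$ is the regular form with $(A_1,A_2,A_3)=(0,r/2,1)$. In both cases $B_Qc$ is the stated value, so Lemma~\ref{lem:form} gives the upper bound. In case (i) we use
\begin{equation}\label{eq:Qt}
Q^t(y,x):=\delta^2\|y\|^2+2\chi t\ip xy-t(2-t)\|x\|^2=Q_1+2tQ_2+\|v-\chi y-tx\|^2.
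\end{equation}
For this form, $A_-=t(2-2\chi-t)-\delta^2$ is concave in $t$. It equals $2\delta(1-r)>0$ at $t=\delta$ and $(1-\chi)^2-\delta^2>0$ at $t=1-\chi$. As $A_1,A_2,A_3>0$, the form $Q^t$ is regular for all $t\in[\delta,1-\chi]$. Lemma~\ref{lem:form} bounds the offset by $\min_tB_{Q^t}c=Bc$.

It remains to construct, in each case, an instance to which Lemma~\ref{lem:orbit} applies. All instances will be symmetric about the $P$-axis and have $x^*=0$, so it suffices to check that $F(y^+)=x^+$.

In case (iii), take \eqref{eq:orbit} for the form used above, and let $\Ul:=\mathcal T(x^+)$. Since $\ip{x^+}{ry^+-x^+}=0$ and $rh\le h$, Fact~\ref{fact:tri} gives $F(y^+)=x^+$.

For the other two cases, suppose that $v\in\R^2$ satisfies $v^P\ge rh$ and $\|v-\chi y^+\|=\delta\|y^+\|$. Let $u:=(v-qy^+)/(r-q)$. Then $u^P\ge h$ and $\ip{y^+-u}{u}=0$, so $\proj_{\mathcal T(u)}(y^+)=u$ by Fact~\ref{fact:tri}. The function
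\begin{equation}\label{eq:Jext}
J(y):=\frac\mu2\|y\|^2+\frac{L-\mu}2\operatorname{dist}\big(y,\mathcal T(u)\big)^2
\end{equation}
is $\mu$-strongly convex, has an $L$-Lipschitz gradient and is minimal at $0$. It satisfies
\[
y^+-\gamma\nabla J(y^+)=qy^++(r-q)u=v.
\]
In case (ii), take \eqref{eq:orbit} for the corresponding form. The vector $v:=x^+$ meets both requirements, which settles this case.

In case (i), take \eqref{eq:orbit} for $Q^t$ and let $v:=\chi y^++tx^+$. Evaluate $Q_1$ and $Q_2$ at $(y^+,v,x^+)$. They are continuous in $t$, and $Q_1+2tQ_2=0$ by Lemma~\ref{lem:orbit} and the identity \eqref{eq:Qt}. At $t=\delta$, we have $Q_1=\delta^2(\|y^+\|^2-\|x^+\|^2)>0$, so $Q_2<0$. At $t=1-\chi$, we have $Q_2=2\chi d(c-d)>0$, because $A_+-A_0=2(\chi t-\delta^2)>0$. Hence $Q_1=Q_2=0$ for some intermediate $t$. For that $t$, the coordinate $v^P=(\chi+t)h$ lies in $[rh,h]$. We may therefore take $J$ from \eqref{eq:Jext} and $\Ul:=\mathcal T(x^+)$, and Fact~\ref{fact:tri} gives $F(y^+)=\proj_\Ul(v)=x^+$. The resulting offset is $B_{Q^t}c\ge Bc$.
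\end{proof}

\subsection{Example: A Two-Level Device with Error Diffusion}
The failure also occurs with the rounding rule proposed in \cite{source}. Take the instance of part (iii), in which $d=c/(1+r)$ and $c-d=rd$, and start at $x_1=x^+$. Let the first coordinate be implemented exactly. Let the second be produced by a device that rounds $x_k^Q-e_{k-1}^Q$ to the nearer of the two levels $\pm(c+d)$. The quantity being rounded starts at $rd>0$, and it changes by $x_{k+1}^Q-y_k^Q=\mp2d$ when $y_k=y^\pm$. It therefore alternates between $rd$ and $(r-2)d<0$, and $y_k$ alternates between $y^+$ and $y^-$. The accumulated error is bounded, yet $\bar y_k$ converges to a point at distance $cr/\sqrt{1-r^2}$ from the optimum.

This device keeps its accumulated error bounded for all requests in $\Ul$ \cite[Theorem~2]{source}. Under the law \eqref{eq:law}, with the same device, objective and admissible set, Theorem~\ref{thm:main}(ii) therefore gives $\bar y_k\to x^*$.

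\section{Conclusion}\label{sec:conc}
Bounded accumulated-error does not make projected gradient descent converge on average once constraints are active, and we have computed its worst-case offset. The property does suffice if the grid agent averages before it projects and the measured part of the objective is quadratic with constant Hessian. For other smooth strongly convex objectives, the same law achieves the smallest offset that can be guaranteed independently of the number of resources.

Our analysis needs a fixed admissible set and a fixed long-run optimum, because the gain in \eqref{eq:law} decreases with time. We have not treated drifting optima, nor determined the optimal offset and rate for a fixed number of resources.

\begin{thebibliography}{99}
\bibitem{commelec} A. Bernstein, L. Reyes-Chamorro, J.-Y. Le Boudec, and M. Paolone, ``A composable method for real-time control of active distribution networks with explicit power setpoints. Part I: Framework,'' \emph{Electric Power Systems Research}, vol. 125, pp. 254--264, 2015.
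\bibitem{source} A. Bernstein, N. J. Bouman, and J.-Y. Le Boudec, ``Design of resource agents with guaranteed tracking properties for real-time control of electrical grids,'' arXiv:1511.08628, 2015.
\bibitem{rtmin} A. Bernstein, N. J. Bouman, and J.-Y. Le Boudec, ``Real-time minimization of average error in the presence of uncertainty and convexification of feasible sets,'' arXiv:1612.07287, 2016.
\bibitem{pursuit} A. Bernstein and N. J. Bouman, ``Average point pursuit using the greedy algorithm: Theory and applications,'' arXiv:1811.07734, 2018.
\bibitem{ensemble} A. Bernstein, N. J. Bouman, and J.-Y. Le Boudec, ``Real-time control of an ensemble of heterogeneous resources,'' in \emph{Proc. 56th IEEE Conference on Decision and Control}, 2017.
\bibitem{bilevel} A. Bernstein, ``Bi-level online control without regret,'' arXiv:1702.05548, 2017.
\bibitem{dgn} O. Devolder, F. Glineur, and Yu. Nesterov, ``First-order methods with inexact oracle: The strongly convex case,'' CORE Discussion Paper 2013/16, 2013.
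\bibitem{gao} Y. Gao, A. Rodomanov, J. Rack, and S. U. Stich, ``Composite optimization with error feedback: The dual averaging approach,'' arXiv:2510.03507, 2025.
\bibitem{nesterovDA} Yu. Nesterov, ``Primal-dual subgradient methods for convex problems,'' \emph{Mathematical Programming}, vol. 120, pp. 221--259, 2009.
\bibitem{xiao} L. Xiao, ``Dual averaging methods for regularized stochastic learning and online optimization,'' \emph{Journal of Machine Learning Research}, vol. 11, pp. 2543--2596, 2010.
\bibitem{hak} E. Hazan, A. Agarwal, and S. Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Machine Learning}, vol. 69, pp. 169--192, 2007.
\bibitem{nesterov} Yu. Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.
\bibitem{moreau} J.-J. Moreau, ``Proximit\'e et dualit\'e dans un espace hilbertien,'' \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, vol. 93, pp. 273--299, 1965.
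\bibitem{ny} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{lrp} L. Lessard, B. Recht, and A. Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM Journal on Optimization}, vol. 26, pp. 57--95, 2016.
\bibitem{stich} S. U. Stich, J.-B. Cordonnier, and M. Jaggi, ``Sparsified SGD with memory,'' in \emph{Advances in Neural Information Processing Systems}, vol. 31, 2018.
\end{thebibliography}

\end{document}
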